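# NONPARAMETRIC DISCRIMINATION: TRANSITIVITY PROPERTIES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A point $z$ is to be assigned to one of two populations, with unknown distributions $F$ and $G$, on the evidence of a sample of size $m$ from $F$ and a sample of size $n$ from $G$. If the distributions were known, one would choose the population having the greater density at $z$. This is the likelihood ratio procedure $L(1)$ of Fix and Hodges [1]. It has an evident property: if at $z$ it prefers a first population to a second, and the second to a third, then it prefers the first to the third. We ask whether a nonparametric procedure can share this property, and at what cost.

The question arises from the two kinds of procedure offered in [1]. Those of the first kind estimate each density from its own sample and compare the estimates, so they are transitive. Those of the second kind, recommended there on intuitive grounds, pool the two samples, take the $k$ points nearest $z$, and choose the sample which has the greater fraction of its members among them.

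With equal sample sizes, $k=2j-1$ and no tied distances, the pooled rule prefers the sample whose $j$-th nearest point is closer, and is again transitive. With unequal sizes it need not be. Let $k=3$, let samples $A,B,C$ have sizes $2,5,5$, and let the six points nearest $z$ belong, in order, to $B,B,C,C,C,A$. Then $B$ is preferred to $C$, and $C$ to $A$. But $A$ is preferred to $B$, since $1/2>2/5$.

One might take this for a defect of a particular rule. We shall show that it belongs to the problem, and that it is governed by the relation between $m$ and $n$, whose ratio is assumed bounded in [1]. There are three conclusions.

(i) If $m$ and $n$ may tend to infinity independently, every procedure which is consistent for all $F$ and $G$, singular distributions included, has cycles among arbitrarily large samples (Section 3).

(ii) If each sample size is bounded by a prescribed function of the other, however rapidly growing, there is a transitive procedure which is consistent for all $F$ and $G$ (Section 4).

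(iii) Let $m$ and $n$ range between $N$ and $2N$, and let $F,G$ have densities $f,g$ on the $p$-dimensional unit cube, with $f/(f+g)$ satisfying a given Lipschitz condition. Without transitivity, the worst-case excess error can be made $O(N^{-1/(p+2)})$. With transitivity it can be made $O((\log N)^{-2})$, **and the exponent 2 cannot be increased**, whatever the dimension. When the densities have a fixed bound, at least 4, we locate the boundary to every iterated logarithm (Sections 5 and 6).

The lower bound in (iii) is not due to keeping the samples apart. It also holds for procedures which rank an arbitrary number of populations after examining all the samples together.

The earlier work nearest to ours is as follows. Consistency for all distributions was established by Stone [2], and the rate $N^{-1/(p+2)}$ is standard [3, 4]. When both densities are smooth, comparison of separate estimates is known to do well; see Marron [5] and Hall and Kang [6]. Kpotufe [7] showed that the optimal rate for estimating a density ratio depends on the smoothness of the ratio and not on that of the densities, and regarded this as support for the belief that separate estimates are inferior. Conclusion (iii) proves a form of that belief for discrimination. Rules which score each class by itself are studied in [8], and are used in [9] so that new classes can be added without retraining. Hastie and Tibshirani [10] consider how to reconcile conflicting pairwise decisions. Conclusion (i) is akin to the theorem of Devroye and Györfi [11] that no estimate of a distribution is always consistent in total variation, but here no estimate is demanded, only an order. We know of no earlier result on whether transitivity is compatible with consistency, or on the rate which it permits.

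## 2. The notion of transitivity

The sample space is the cube $[0,1)^p$. Samples are independent, and all procedures are measurable. Put $H=F+G$ and $\eta=dF/dH$, so that $L(1)$ decides for $F$ where $\eta>1/2$ and for $G$ where $\eta<1/2$. The *regret* of a procedure is

$$R=\int |2\eta(z)-1|\;P\{\text{the decision at } z \text{ differs from that of } L(1)\}\,dH(z).$$

This is the amount by which the sum of its two probabilities of error exceeds that of $L(1)$. We call a procedure *consistent* for $F,G$ if $R\to0$. When $H\{\eta=1/2\}=0$, as is postulated in [1], this is equivalent to the consistency with $L(1)$ defined there.

Write $\xi\succ_z\xi'$ if the procedure, given $\xi$ as first sample and $\xi'$ as second, assigns $z$ to the first population. The samples may be of any finite sizes.

**Definition 1.** A procedure is *transitive* if, for each $z$, the relation $\succ_z$ is a strict partial order. That is, $\xi\succ_z\xi$ never holds, and $\xi\succ_z\xi'\succ_z\xi''$ implies $\xi\succ_z\xi''$.

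We shall also use a narrower notion and a wider one.

**Definition 2.** A procedure is *separated* if there is a real score $s(z;\xi)$ such that $\xi\succ_z\xi'$ exactly when $s(z;\xi)>s(z;\xi')$.

The score of a sample may depend on the size of that sample, but not on the size of its rival.

**Definition 3.** A *ranking procedure* assigns to each $z$ and each finite list of samples a strict partial order $\succ_z$ on the places in the list. The order may depend on the entire list. Between two listed populations, taken as first and second, it decides for the first exactly when the first stands above the second.

A separated procedure is transitive, and a transitive procedure applied to every pair in a list is a ranking procedure. All our transitive procedures will be separated and nonrandomized. The negative results also allow an auxiliary random variable, independent of the data and common to all comparisons. The definitions are then imposed for each of its values, and the proofs are unchanged.

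To discuss rates, fix $\lambda>0$ and $4\le b\le\infty$. Let $\mathcal L_b$ be the class of pairs $(F,G)$ which have Lebesgue densities bounded by $b$ (no bound being imposed if $b=\infty$), and for which some version of $\eta$ satisfies $|\eta(x)-\eta(y)|\le\lambda|x-y|$ throughout the cube. Define

$$R_N=\sup\{R:\ (F,G)\in\mathcal L_b,\ \ N\le m,n\le 2N\}.$$

For a ranking procedure, the supremum extends also over all finite lists in which the two samples appear. The other samples may have any sizes, and may come from any densities bounded by $b$.

As a standard of comparison, we recall what can be done when cycles are tolerated. Let $C_k(z)$ be the half-open dyadic cube of side $2^{-k}$ containing $z$, and put $\eta_k(z)=F(C_k(z))/H(C_k(z))$. By the martingale convergence theorem, $\eta_k\to\eta$ almost everywhere $(H)$. The following is the familiar histogram argument [3].

**Lemma 1.** *Let $N=\min(m,n)$, and let $k$ be the integer part of $(\log_2N)/(p+2)$. Decide for $F$ when the proportion of the first sample lying in $C_k(z)$ exceeds that of the second. This procedure is consistent for all $F,G$ as $N\to\infty$, and on $\mathcal L_\infty$ it has $R_N=O(N^{-1/(p+2)})$.*

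*Proof.* Let $V(z)$ be the difference of the two proportions, divided by $H(C_k(z))$. It has mean $2\eta_k(z)-1$ and variance at most $1/(NH(C_k(z)))$. A wrong decision implies $|2\eta-1|\le|2\eta-1-V|$. Summing over cubes and using Schwarz's inequality,

$$R\le 2\int|\eta-\eta_k|\,dH+(2^{kp+1}/N)^{1/2}.$$

Both terms tend to zero. On $\mathcal L_\infty$ we have $|\eta-\eta_k|\le\lambda\sqrt p\,2^{-k}$, which gives the rate. ∎

## 3. Consistency for the unrestricted case

**Theorem 1.** *Suppose that a two-sample procedure is consistent, as $\min(m,n)\to\infty$, for every pair of nonatomic distributions with $H\{\eta=1/2\}=0$. Then for every $m_0$ there are a point $z$ and three distinct samples, each of size at least $m_0$, such that*

$$\xi_1\succ_z\xi_2\succ_z\xi_3\succ_z\xi_1 .$$

*In particular, the procedure is not transitive.*

*Proof.* We shall alter a distribution near $z$ on a scale too fine for a sample of size $m$ to detect. That sample must then be placed correctly against large samples of both the altered and the unaltered type, and these requirements conflict. We use a random distribution of the kind studied by Dubins and Freedman [12].

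Identify a binary sequence $(d_1,d_2,\dots)$ with the point $(\sum d_i3^{-i},0,\dots,0)$. For a finite binary word $w$, let $[w]$ be the set of sequences beginning with $w$. Let $a=(a_w)$ attach a binary digit to every word, including the empty one. Under the distribution $\mu_a$, the digit following an initial word $w$ equals $a_w$ with conditional probability $3/4$. Let $\nu$ be uniform on the part of the cube where $x_1\ge3/4$, and put

$$F_{t,a}=t\mu_a+(1-t)\nu .$$

Write $a^w$ for $a$ with the single digit $a_w$ reversed. Then $\mu_{a^w}=\mu_a$ outside $[w]$, while $\mu_{a^w}=3\mu_a$ on $[w,1-a_w]$ and $\mu_{a^w}=\mu_a/3$ on $[w,a_w]$. All the pairs compared below are nonatomic and have likelihood ratio almost nowhere equal to 1.

Choose the $a_w$ by independent tosses of a fair coin. Given $a$, draw independently

- a point $Z$ from $\mu_a$,
- a sample $X$ of size $m$ from $F_{1/3,a}$,
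- samples $Y^-$ and $Y^+$, each of size $n$, from $F_{1/4,a}$ and $F_{1/2,a}$ respectively.

Put

$$\alpha=P\{\text{not } X\succ_ZY^-\},\qquad \beta=P\{\text{not } Y^+\succ_ZX\}.$$

Given $a$, these probabilities are at most 12 and 6 times the corresponding regrets. By dominated convergence they tend to zero as $\min(m,n)\to\infty$. Fix $m\ge m_0$ so that $\alpha,\beta<1/20$ for all $n\ge m$. Then fix $k$ so that $m(3/4)^k<1/20$.

Let $W$ be the word formed by the first $k$ digits of $Z$. Let $E$ be the event that the next digit of $Z$ is $1-a_W$ and that no member of $X$ lies in $[W]$. Since $\mu_a[W]\le(3/4)^k$, we have $P(E)\ge 1/4-1/20$. Given all the preceding variables, draw one more sample $Y'$, of size $n$, from $F_{1/4,a^W}$.

We claim first that

$$P\{E,\ \text{not } X\succ_ZY'\}\le\alpha/3. \tag{1}$$

The contribution of $W=w$ to the left side is the average over $a$ of

$$\int_{[w,1-a_w]}\ \int_{\{\xi\text{ misses }[w]\}}P\{\text{not }\xi\succ_zY'\}\;dF_{1/3,a}^{\,m}(\xi)\,d\mu_a(z),$$

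where $Y'$ comes from $F_{1/4,a^w}$. On the domains of integration, $F^m_{1/3,a}=F^m_{1/3,a^w}$ and $\mu_a=\mu_{a^w}/3$. Make these substitutions, and enlarge the domains to all $\xi$ and all $z\in[w]$. The expression now involves only $a^w$, which has the same distribution as $a$. The contribution is therefore at most $\frac13P\{W=w,\ \text{not }X\succ_ZY^-\}$. Summing over $w$ gives (1).

We claim next that, with $m$ and $k$ fixed,

$$P\{E,\ \text{not } Y'\succ_ZY^+\}\to0\quad\text{as } n\to\infty. \tag{2}$$

On $[w,1-a_w]$ we have $F_{1/4,a^w}=\frac34\mu_a$ and $F_{1/2,a}=\frac12\mu_a$. For given $a$, the contribution of $W=w$ is thus at most 4 times the regret for this pair with sample sizes $n,n$, and that regret tends to zero. There are only $2^k$ words, so dominated convergence gives (2).

It follows that

$$\liminf_{n\to\infty}P\{X\succ_ZY'\succ_ZY^+\succ_ZX\}\ge\tfrac14-\tfrac1{20}-\tfrac1{60}-\tfrac1{20}>0 .$$

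The three samples are almost surely distinct, because their distributions are nonatomic. ∎

*Remarks.* (1) Singular distributions are needed here. If $F$ and $G$ have Lebesgue densities, any $L^1$-consistent density estimate is a score giving consistency with no restriction on $m$ and $n$. Any two distributions have densities with respect to their sum, as is observed in [1], but that reference measure changes with the rival.

(2) Suppose that a rule chooses one of two or of three populations, without regard to the order in which distinct samples are presented. Suppose also that its choice among three is unchanged when a rejected population is withdrawn, a condition of the kind familiar in social choice [13]. Such a rule has no cycle on three distinct samples. By Theorem 1, it cannot be consistent for all distributions with unrestricted sample sizes.

(3) The theorem does not assert that cycles are frequent for any three fixed populations. The alteration in the proof is chosen after $m$.

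## 4. Consistency for the restricted case

We now construct scores. Each sample will select a region about $z$, as small as it can while retaining a prescribed proportion of its members. The sample which reaches the smaller region wins. If both reach the same region, their proportions in it are compared.

Let $E_0(z)\supset E_1(z)\supset\cdots$ be sets containing $z$. Let $\theta_k(m)\ge0$ be thresholds, nonincreasing in $m$, such that for each $m$ some $\theta_k(m)$ exceeds 1. For a sample of size $m$, let $T_k$ be the proportion of its members in $E_k(z)$, and define

$$K=\min\{k:\ T_k<\theta_k(m)\},\qquad s=K+\tfrac12T_K . \tag{3}$$

Superscripts $X$ and $Y$ will refer to the samples from $F$ and $G$.

**Lemma 2.** *Let $K=K^X$. If $T_K^Y<T_K^X$ and $T_K^Y<\theta_K(n)$, then $s^X>s^Y$.*

*Proof.* The second inequality gives $K^Y\le K$. If $K^Y<K$, then $s^Y\le K-\frac12<s^X$. If $K^Y=K$, the first inequality applies. ∎

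**Theorem 2.** *Let $\varphi$ be any nondecreasing function from the positive integers to themselves. There is a separated procedure which is consistent for all $F$ and $G$ as $m,n\to\infty$ subject to $m\le\varphi(n)$ and $n\le\varphi(m)$.*

*Proof.* Put $m_1=2$ and $m_{i+1}=\max(2m_i,\varphi(m_i)+1)$. Let $t_1=1$, and $t_m=1/i$ for $m_i\le m<m_{i+1}$. Then $t_m\to0$, and $1/t_m\le\log_2m$ for $m\ge2$. If $m<m_{i+1}$ and $n\le\varphi(m)$, then $n<m_{i+2}$. Hence $|1/t_m-1/t_n|\le1$ for the permitted sample sizes, and $t_n/t_m\to1$. Use (3) with $E_k=C_k$ and $\theta_k(m)=2^kt_m$.

The set where $H(C_k(z))<2^{-k(p+1)}$ has $H$-measure at most $2^{-k}$. By the Borel–Cantelli lemma, for almost every $z$ there is a $c>0$ such that $H(C_k(z))\ge c\,2^{-k(p+1)}$ for all $k$. Fix such a $z$ at which also $\eta_k(z)\to\eta(z)$, and suppose $\eta(z)>1/2$.

Let $N=\min(m,n)$ and $K=K^X$. For each fixed $k$ we have $T_k^X\to F(C_k(z))>0$ in probability, while $\theta_k(m)\to0$. Therefore $K\to\infty$ in probability. On the other hand, $2^K\le2/t_m\le4\log_2N$.

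By Chebyshev's inequality, with probability tending to one, $T_k^X$ and $T_k^Y$ are within $N^{-1/3}$ of their expectations for every $k$ with $2^k\le4\log_2N$. For these $k$ we have $H(C_k(z))\ge c(4\log_2N)^{-p-1}$, so the errors are negligible in comparison with $H(C_k(z))$. Thus

$$T_K^Y/T_K^X\to(1-\eta(z))/\eta(z)<1\quad\text{in probability}.$$

With probability tending to one, then, $T_K^Y<T_K^X$ and $T_K^Y<T_K^X\,t_n/t_m<\theta_K(n)$. By Lemma 2 the decision is correct. The case $\eta(z)<1/2$ is symmetric, and dominated convergence gives $R\to0$. ∎

The choice $\varphi(m)=m^2$ gives a single procedure which serves whenever $m/n$ and $n/m$ remain bounded.

## 5. Transitive discrimination and its rate of convergence

The thresholds just used change very slowly with the sample size. We next show that slow convergence cannot be avoided.

A sample of size $N$ may be compared with one of size $2N$, that one with one of size $4N$, and so on. Transitivity joins these comparisons. If their inaccuracies have a finite sum, a small sample is in effect compared accurately with an enormous one, and the conflict of Section 3 returns. The accumulation of small differences along a chain recalls Luce's discussion of intransitive indifference [14]. The averaging over the vertices of a cube, used below, is a usual device in lower bounds [3].

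**Theorem 3.** *Let $\lambda>0$ and $4\le b\le\infty$. For every ranking procedure, and in particular for every transitive procedure, the worst-case regrets on $\mathcal L_b$ satisfy*

$$\sum_{j=1}^\infty\sqrt{R_{2^j}}=\infty .$$

*Proof.* Suppose the contrary. Put $\rho_j=R_{2^j}$ and $\delta_j=\sqrt{\rho_j}+2^{-j}$. Choose $j_0$ so that

$$\Delta=\sum_{j\ge j_0}\delta_j\le\min(1/100,\ \lambda/10).$$

Put $M=2^{j_0}$ and $\sigma_j=\sum_{j_0\le l<j}\delta_l$, and fix an integer $Q\ge8M/\lambda$. An integer $J>j_0$ will be made large at the end.

*The populations.* For $i=1,\dots,M$, let $A_i$ be the slab

$$\frac{2i-2}{4M}\le x_1<\frac{2i-1}{4M}.$$

Let $A$ be the union of these slabs, and let $B$ be the slab $x_1\ge3/4$. Each of $A$ and $B$ has volume $1/4$. For $w\in[2/5,6/5]^M$ with mean coordinate $\bar w$, let $h_w$ equal $w_i$ on $A_i$, $4-\bar w$ on $B$, and zero elsewhere. This is a probability density bounded by 4.

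If $\max_i|w_i-w_i'|\le\varepsilon$, then $h_w/(h_w+h_{w'})$ is constant on each slab and within $\varepsilon$ of $1/2$. Extend it linearly in $x_1$ across the gaps. Its Lipschitz constant is then at most $8M\varepsilon$. If $w'$ is proportional to $w$, the values on all the $A_i$ agree, only the last gap matters, and the constant is at most $8\varepsilon$. Consequently $(h_w,h_{w'})\in\mathcal L_4$ in each of two cases:

(a) $\max_i|w_i-w_i'|\le1/Q$;

(b) $w'=e^{\pm\delta_j}w$ with $j\ge j_0$, since then $\varepsilon=6\delta_j/5$ will serve.

In either case, suppose that a list contains samples $\xi$ from $h_w$ and $\xi'$ from $h_{w'}$, with sizes in $[2^j,2^{j+1}]$. The definition of regret gives

$$\sum_i(w_i-w_i')_+\int_{A_i}P\{\text{not }\xi\succ_z\xi'\}\,dz\le\rho_j . \tag{4}$$

*The list.* Let $\mathcal W=\{1/2,1\}^M$. For $w\in\mathcal W$, let $w^{i+}$ and $w^{i-}$ be $w$ with its $i$-th coordinate set to 1 and to $1/2$ respectively. Present the following independent samples to the procedure, in a fixed order.

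- One sample $S$ of size $2^{j_0}$, from $h_v$, where $v\in\mathcal W$.
- For each $w\in\mathcal W$ and $j_0<j\le J$, samples $X_{j,w}$ and $Y_{j,w}$ of size $2^j$, from the densities with vectors $e^{-\sigma_j}w$ and $e^{\sigma_j}w$ respectively.
- For each $w\in\mathcal W$, $1\le i\le M$ and $0<q<Q$, a sample $U_{q,w,i}$ of size $2^J$, from the density with vector
$$(1-q/Q)\,e^{-\sigma_J}w^{i+}+(q/Q)\,e^{\sigma_J}w^{i-}.$$

All these vectors lie in $[2/5,6/5]^M$. Only the distribution of $S$ depends on $v$. Write $P_v$ for the resulting probability.

*The cycle.* Consider the three events

$$\begin{aligned}
E_1(z,w)&:\quad S\succ_zX_{j_0+1,w}\succ_z\cdots\succ_zX_{J,w},\\
E_2(z,w,i)&:\quad X_{J,w^{i+}}\succ_zU_{1,w,i}\succ_z\cdots\succ_zU_{Q-1,w,i}\succ_zY_{J,w^{i-}},\\
E_3(z,w)&:\quad Y_{J,w}\succ_z\cdots\succ_zY_{j_0+1,w}\succ_zS .
\end{aligned}$$

Put $\psi_1(z,w)=P_w\{\text{not }E_1(z,w)\}$ and $\psi_3(z,w)=P_w\{\text{not }E_3(z,w)\}$.

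Under $P_w$, the link of $E_1(z,w)$ or $E_3(z,w)$ joining sizes $2^j$ and $2^{j+1}$ falls under case (b). Its first density exceeds its second by at least $2\delta_j/5$ throughout $A$. By (4), the probability that this link fails, averaged over $z\in A$, is at most $10\rho_j/\delta_j\le10\delta_j$. Hence, for each $w$, the averages of $\psi_1$ and $\psi_3$ over $A$ are each at most $10\Delta$.

Each of the $Q$ links of $E_2$ falls under case (a). On $A_i$, its first density exceeds its second by $(e^{-\sigma_J}-e^{\sigma_J}/2)/Q\ge1/(4Q)$. Since $A_i$ has volume $1/(4M)$, (4) shows that the average over $z\in A_i$ of $P_v\{\text{not }E_2(z,w,i)\}$ is at most $16MQ^2\rho_J$, whatever $v$ may be.

The total variation distance between $h_{w^{i+}}$ and $h_{w^{i-}}$ is $1/(8M)$, and $S$ has $M$ members. Thus $P_{w^{i+}}$ and $P_{w^{i-}}$ differ by at most $1/8$ on every event.

Now $E_1(z,w^{i+})$, $E_2(z,w,i)$ and $E_3(z,w^{i-})$ cannot all occur, for together they give $S\succ_zS$. Therefore, for $z\in A_i$,

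$$1\le\psi_1(z,w^{i+})+P_{w^{i+}}\{\text{not }E_2(z,w,i)\}+\psi_3(z,w^{i-})+\tfrac18 .$$

Average this over $z\in A$ and $w\in\mathcal W$. Fixing one coordinate of $w$ at most doubles the average over $\mathcal W$ of a nonnegative function. We obtain

$$1\le40\Delta+16MQ^2\rho_J+\tfrac18 .$$

But $40\Delta\le2/5$, the integers $M$ and $Q$ do not depend on $J$, and $\rho_J\to0$. This is a contradiction. ∎

*Remarks.* (1) In particular, $R_N=O((\log N)^{-2-\gamma})$ is impossible for every $\gamma>0$. Unlike Theorem 1, this uses only bounded step densities.

(2) The theorem concerns the sequence $R_N$ and not its individual terms. This is necessarily so, since a histogram on a fixed grid is separated and can be adjusted to any one value of $N$.

(3) Unequal sample sizes are essential. The procedure of Lemma 1 agrees with a separated procedure on all pairs of samples of equal size. Allowing the sizes to differ by a factor of two changes the attainable rate from a power of $N$ to a power of $\log N$.

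(4) For general ranking procedures the proof uses lists of unbounded length, in which not every pair satisfies the Lipschitz condition. For transitive procedures the list is only a device of proof, and $R_N$ refers to two populations.

## 6. Procedures attaining the rate

Two samples scored by (3) with $E_k=C_k$ may stop at different values of $k$ merely because their thresholds differ. This does harm only when the mass of $C_k(z)$ is close to a threshold. An unfavorable distribution, however, may give every cube just that mass. We prevent this by using the one-sided regions

$$D_k(z)=\{x\in C_k(z):\ x_1\le z_1\}.$$

Write $H_k(z)=H(D_k(z))$. If $H$ has a density, the probability integral transformation shows that, for each dyadic cube $C$ of side $2^{-k}$ and each interval $I$,

$$H\{z\in C:\ H_k(z)\in I\}=\text{length of } I\cap[0,H(C)] . \tag{5}$$

The position of $z$ thus does the work of the random offset in the familiar device of randomized rounding. A small difference between thresholds will affect only a small set of points, and only where the two densities are nearly equal. The regret will involve the square of that difference.

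**Lemma 3.** *Use the score (3) with $E_k=D_k$. Let $(F,G)\in\mathcal L_\infty$ and $N\le m,n\le2N$. Put $\theta_k^+=\theta_k(N)$ and $\theta_k^-=\theta_k(2N)$, and let $1\le k_0\le k_1$ be integers with $\theta^-_{k_1}>1$. Put*

$$\theta^*=\max_{k<k_0}\theta_k^+,\qquad \varepsilon=\lambda\sqrt p\,2^{-k_0}+N^{-1/12},$$

*and let $\nu_k$ be the number of dyadic cubes $C$ of side $2^{-k}$ with $H(C)\ge2\theta_k^-$. Then*

$$R\le8\varepsilon+2^{k_0p+1}\theta^*+2^{k_1p}N^{-1/4}+(k_1+1)N^{-1/3}+4\sum_{k=k_0}^{k_1}\nu_k\frac{(\theta_k^+-\theta_k^-)^2}{\theta_k^+}, \tag{6}$$

*where terms with $\theta_k^+=0$ are omitted.*

*Proof.* Let $d=d(z)=|\eta(z)-1/2|$, and recall that $H$ has total mass 2. We first set aside three contributions to $R$.

The points with $d\le2\varepsilon$ contribute at most $8\varepsilon$.

By (5), the points with $H_{k_0}<2\theta^*$ or $H_{k_1}<N^{-1/4}$ have $H$-measure at most the sum of the second and third terms of (6).

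For each $z$, Chebyshev's inequality shows that all the $T_k^X$ and $T_k^Y$ with $k\le k_1$ are within $N^{-1/3}$ of their expectations, except with probability at most $(k_1+1)N^{-1/3}/2$. The exceptional event contributes at most the fourth term.

Consider what remains, and suppose $\eta(z)=1/2+d$; the other case is symmetric. For $k_0\le k\le k_1$ we have $H_k\ge N^{-1/4}$. Together with the Lipschitz condition, this gives

$$|T_k^X-\eta(z)H_k|\le\varepsilon H_k,\qquad |T_k^Y-(1-\eta(z))H_k|\le\varepsilon H_k .$$

Since $\varepsilon<d/2$, it follows that

$$T_k^Y\le\tfrac12(1-d)H_k<\tfrac12(1+d)H_k\le T_k^X . \tag{7}$$

For $k<k_0$ we have $T_k^X\ge T_{k_0}^X\ge H_{k_0}/2\ge\theta^*\ge\theta_k(m)$. Also $\theta_{k_1}(m)>1$. Hence $k_0\le K^X\le k_1$.

By Lemma 2 and (7), a wrong decision requires $T_k^Y\ge\theta_k(n)\ge\theta_k^-$ at $k=K^X$. At this same $k$ we have $T_k^X<\theta_k(m)\le\theta_k^+$. Combining these with (7), we find that a wrong decision is possible only if, for some $k$ between $k_0$ and $k_1$,

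$$2\theta_k^-\le H_k(z)<2\theta_k^+\qquad\text{and}\qquad d(z)\le1-\theta_k^-/\theta_k^+ .$$

By (5), the first condition defines a set of $H$-measure at most $2\nu_k(\theta_k^+-\theta_k^-)$. Multiplying by the bound on $2d$ and summing over $k$ gives the last term of (6). ∎

Write $\ell_1(N)=\log N$ and $\ell_{r+1}(N)=\log\ell_r(N)$.

**Theorem 4.** *(a) There is a separated procedure with $R_N=O((\log N)^{-2})$ on $\mathcal L_\infty$.*

*(b) For each finite $b\ge4$ and each integer $r\ge1$, there is a separated procedure with*

$$R_N=O\big([\ell_1(N)\,\ell_2(N)\cdots\ell_r(N)]^{-2}\big)\quad\text{on }\mathcal L_b .$$

*Proof.* We apply Lemma 3, taking $N$ large throughout.

(a) Put $a=2p+4$, and let

$$\theta_k(m)=2^k(\log m)^{-a}\quad(m\ge3),$$

with $\theta_k(1)=\theta_k(2)=\theta_k(3)$. Write $\Lambda=\log N$. Take $k_0=\lceil2\log_2\Lambda\rceil$, and let $k_1$ be the least $k$ with $\theta_k^->1$. Then $k_1\ge k_0$ and $2^{k_1}=O(\Lambda^a)$. The first term of (6) is $O(\Lambda^{-2})$, the second is $O(\Lambda^{2p+2-a})=O(\Lambda^{-2})$, and the third and fourth are of smaller order.

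Since $\theta_k^-/\theta_k^+\ge1-a/\Lambda\ge1/2$, the last term is at most $4(a/\Lambda)^2\sum_k\nu_k\theta_k^+$. Now

$$\sum_k\nu_k\theta_k^+=\int\sum_k\frac{\theta_k^+}{H(C_k(z))}\,\mathbf 1\{H(C_k(z))\ge2\theta_k^-\}\,dH(z).$$

The ratio in the integrand at least doubles when $k$ increases by one, and it is at most 1 when the indicator is not zero. The inner sum is therefore at most 2, and the integral at most 4. This proves (a).

(b) The case $r=1$ follows from (a), so let $r\ge2$. Let $u(m)=\ell_{r+1}(m)$ where this is defined and positive, and $u(m)=0$ otherwise. By differentiation,

$$0\le u(2N)-u(N)\le\delta,\qquad\text{where }\ \delta=[\ell_1(N)\cdots\ell_r(N)]^{-1}<1 .$$

For $i=1,2,\dots$, define the real number $N_i$ by $\ell_{r+1}(N_i)=i$, and put $k(i)=\lceil3\log_2\log N_i\rceil$. These integers increase strictly. Let $\theta_k(m)=0$ when $k$ is not one of the $k(i)$, and let

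$$\theta_{k(i)}(m)=\begin{cases}8b,& i-u(m)>2,\\[2pt] 2b\,2^{-k(i)p}\,\big((i-u(m))_+\big)^2,& i-u(m)\le2.\end{cases}$$

These thresholds are nonincreasing in $m$, and for each $m$ some of them exceed 1.

Let $i_0$ be the least integer greater than $u(N)$. Take $k_0=k(i_0)$ and $k_1=k(i_0+3)$. Then $\theta^*=0$ and $\theta^-_{k_1}=8b>1$. Since $N_{i_0}>N$, we have $2^{-k_0}\le(\log N)^{-3}$, so that $\varepsilon=O(\delta^2)$.

Because $i_0+3\le u(N)+4$,

$$\ell_r(N_{i_0+3})\le e^4\,\ell_r(N)=o(\ell_{r-1}(N)).$$

Exponentiating $r-2$ times gives $\ell_2(N_{i_0+3})=o(\log N)$, and hence $k_1=o(\log N)$. The third and fourth terms of (6) are therefore $O(N^{-1/5})$.

The final sum has at most four terms, those with $k=k(i)$ and $i_0\le i\le i_0+3$. If $i-u(2N)\ge1$, every cube of side $2^{-k}$ has $H(C)\le2b\,2^{-kp}<2\theta_k^-$, so $\nu_k=0$. Otherwise put $\alpha=i-u(N)$ and $\beta=(i-u(2N))_+$. Then $0<\alpha<2$ and $0\le\alpha-\beta\le\delta$. Using $\nu_k\le2^{kp}$, the term is at most

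$$2b\,\frac{(\alpha^2-\beta^2)^2}{\alpha^2}\le8b\,\delta^2 .$$

Thus $R_N=O(\delta^2)$. ∎

The series $\sum_j[\ell_1\cdots\ell_{r-1}\,\ell_r^{\,1+\gamma}]^{-1}$, with the logarithms evaluated at $2^j$, converges for every $\gamma>0$. Theorems 3 and 4 therefore combine as follows.

**Corollary.** *Let $\lambda>0$, let $r\ge1$ be an integer, and let $\gamma$ be real. Suppose either that $4\le b<\infty$, or that $b=\infty$ and $r=1$. Then the rate*

$$R_N=O\Big(\big[\ell_1(N)\cdots\ell_{r-1}(N)\,\ell_r(N)^{1+\gamma}\big]^{-2}\Big)$$

*is attainable on $\mathcal L_b$ by a transitive procedure if and only if $\gamma\le0$. The same is true of separated procedures, and of ranking procedures.*

On this scale of rates, once an order is required among arbitrarily many populations, nothing is gained by letting the samples be examined together. For unbounded densities we have determined the exponent of $\log N$, but not the iterated logarithms.
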